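# Error Correction in Linear and Higher-Order Neural Networks: The Maximal Number of Memories Recalled in One Step

Claude

*Autonomous unpublished manuscript*

We count the states that a recurrent network of $n$ threshold neurons can restore, in one synchronous step, from every pattern of at most $t$ errors, when the weights, thresholds, and stored states may all be chosen freely. For linear neurons and $t=1$ the maximum is $2^n/n^{7/2}$ up to a power of $\log n$, and symmetric weights suffice. It falls to $2^{n-\Theta(\log^2 n)}$ for every fixed $t\ge2$, and already for $t=1$ if self-connections are forbidden. For fixed $t$, neurons of degree $2t+1$ achieve $2^{n-\Theta(\log n)}$ without self-connections. The upper bounds hold for arbitrary real weights. The exponent $7/2$ comes from a Littlewood–Offord inequality for vectors in convex position.

## 1. INTRODUCTION

In a recurrent threshold network with state $\mathbf u\in\{-1,1\}^n$, neuron $i$ is updated to the sign of a polynomial $h_i(\mathbf u)$. In the linear model,

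$$u_i'=\operatorname{sgn}\Big(\theta_i+\sum_{j=1}^n w_{ij}u_j\Big).\tag{1}$$

Venkatesh and Baldi (1991) studied how many states can be made stable by any choice of weights. For random memories they proved that zero-diagonal linear networks have capacity $2n$, and they bounded the capacity in degree $d$ by $2\binom{n-1}{d}$. They also remarked that a nonzero diagonal leaves the order of the capacity unchanged, provided that it is suitably restricted. Some restriction is needed, since the identity matrix makes all $2^n$ states stable and corrects no errors.

We ask how far storage can be pushed if the memories are designed together with the weights. Instead of restricting the diagonal, we require each memory to correct $t$ errors in one step. The question is then how many of the $n$ bits held by the identity network must be given up. We call this number the *redundancy*. Our findings are as follows.

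*The least redundancy needed for one-step error correction depends on both the diagonal and the degree:*

- *For linear networks and one error it is $\frac72\log n+O(\log\log n)$.*
- *For linear networks it is of order $\log^2n$ for each fixed $t\ge2$. With a zero diagonal this is true for each fixed $t\ge1$.*
- *For fixed $t$ and degree $2t+1$ it is of order $\log n$, even without self-connections. For one error, cubic networks with self-connections need at most $\frac32\log n+O(1)$ bits.*

One-step recall is the direct convergence studied for random memories by McEliece, Posner, Rodemich, and Venkatesh (1987). For designed memories, the closest extremal result is that of Spink (2013): a quadratic function on the cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. Thus stability alone costs $\frac12\log n+O(1)$ bits in a symmetric zero-diagonal linear network. Bruck and Blaum (1989) related networks to codes. Hillar and Tran (2018) and Chaudhuri and Fiete (2019) constructed networks with $2^{\Theta(\sqrt n)}$ and $2^{\Theta(n)}$ noise-tolerant states, respectively.

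For fixed $t$ and general linear networks, we know of no earlier lower bound on the redundancy beyond those valid for all codes, which give $t\log n+O(1)$. Gunby, He, Narayanan, and Spiro (2023) raise this to $(t+\frac12)\log n-O(1)$ for codes that are also antichains.

Section 2 gives the definitions, Section 3 the constructions, and Section 4 the algorithm-independent lower bounds on redundancy.

*Notation.* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2, unmarked norms are Euclidean, and $\mathbf P$ refers to independent uniform signs $u_j$. Implied constants depend only on parameters declared fixed, and $n$ is always sufficiently large.

## 2. ERROR-CORRECTING NETWORKS

### 2.1. Networks

DEFINITION 2.1. A *network of degree $d$* is a list of real multilinear polynomials $h_1,\dots,h_n$ on $\mathbb B^n$, each of degree at most $d$. It is *zero-diagonal* if no $h_i$ involves its own variable $u_i$. A network of degree one is *linear*. It is *symmetric* if $w_{ij}=w_{ji}$ in (1).

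We allow thresholds and lower-order terms, and our constructions use them. These classes contain the corresponding classes of Venkatesh and Baldi, so our lower bounds apply to their networks as well.

### 2.2. Redundancy

DEFINITION 2.2. Let $t\ge1$. A state $\mathbf u$ is *$t$-attractive* if $u_ih_i(\mathbf v)>0$ for all $i$ and all $\mathbf v$ within Hamming distance $t$ of $\mathbf u$.

One synchronous step takes each such $\mathbf v$ to $\mathbf u$. So does one asynchronous sweep in any order.

DEFINITION 2.3. If $M$ is the largest number of $t$-attractive states in a network of degree $d$, the *minimal redundancy* is $R_d(n,t)=n-\log M$. For zero-diagonal networks it is denoted by $R_d^0(n,t)$.

The balls of radius $t$ around $t$-attractive states are disjoint. For fixed $t$, therefore,

$$R_d^0(n,t)\ge R_d(n,t)\ge t\log n-O(1).\tag{2}$$

## 3. THE SYNDROME ALGORITHM

Assign an integer vector $\mathbf a_j$ to each neuron, and let $\mathbf c$ be a most frequent value of $\sum_ju_j\mathbf a_j$ on $\mathbb B^n$. The memories will be all states at which the *syndrome*

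$$\mathbf s(\mathbf v)=\sum_jv_j\mathbf a_j-\mathbf c$$

vanishes. If $\mathbf v$ differs from a memory $\mathbf u$ on the set $S$, then $\mathbf s(\mathbf v)=-2\sum_{j\in S}u_j\mathbf a_j$.

### 3.1. Linear Interactions

THEOREM 3.1. *There is a symmetric linear network with $\Omega(2^nn^{-7/2})$ states that are 1-attractive.*

*Proof.* Put $k=\lceil n^{1/3}\rceil$ and $L=156k^2$. Divide $[L]^3$ into shells according to the value of $\lfloor\|\mathbf a\|^2/k\rfloor$. Call $\mathbf a$ *crowded* if its shell contains a point $\mathbf a+\mathbf z$ with $0<\|\mathbf z\|^2\le k$.

In that case $|\mathbf a\cdot\mathbf z|\le k$. For given $\mathbf z$, this holds for at most $3kL^2/\|\mathbf z\|_\infty$ points $\mathbf a$. At most $26l^2$ integer vectors have $\|\mathbf z\|_\infty=l$. Summing over $l\le\sqrt k$ shows that at most $78k^2L^2=L^3/2$ points are crowded.

There are at most $4L^2/k$ shells, so one contains at least $Lk/8\ge n$ uncrowded points. Take $n$ of them as $\mathbf a_1,\dots,\mathbf a_n$. For $i\ne j$,

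$$2(\|\mathbf a_i\|^2-\mathbf a_i\cdot\mathbf a_j)=\|\mathbf a_i-\mathbf a_j\|^2+\|\mathbf a_i\|^2-\|\mathbf a_j\|^2>0.$$

Hence $0<\mathbf a_i\cdot\mathbf a_j\le\|\mathbf a_i\|^2-1$. Define the symmetric network

$$h_i(\mathbf v)=(2\|\mathbf a_i\|^2-1)v_i-\mathbf a_i\cdot\mathbf s(\mathbf v).$$

Let $\mathbf u$ be a memory. If $\mathbf v=\mathbf u$, or if $\mathbf v$ has a single error at $j\ne i$, then $u_ih_i(\mathbf v)\ge1$. If the error is at $i$, then $u_ih_i(\mathbf v)=1$. Thus every memory is 1-attractive.

By Chebyshev's inequality, with probability at least $2/3$ all three coordinates of $\sum u_j\mathbf a_j$ are at most $3L\sqrt n$ in magnitude. There are $O(n^{7/2})$ such integer vectors, which gives the count. ■

THEOREM 3.2. *For $1\le t\le n$ we have $R_1^0(n,t)=O(t^2\log^2n)$. If $t\ge n^\gamma$ with $\gamma>0$ fixed, then $R_1^0(n,t)=O(t^2\log n)$. Symmetric weights suffice.*

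*Proof.* Set $h_i(\mathbf v)=\mathbf a_i\cdot(\mathbf c-\sum_{j\ne i}v_j\mathbf a_j)$. With errors on $S$,

$$h_i(\mathbf v)=\|\mathbf a_i\|^2u_i+2\sum_{j\in S\setminus\{i\}}u_j\,\mathbf a_i\cdot\mathbf a_j.$$

It suffices that $\|\mathbf a_i\|^2>2t|\mathbf a_i\cdot\mathbf a_j|$ for $i\ne j$. If the vectors lie in $\{0,\pm1\}^D$, the redundancy is at most $D\log(n+1)$.

For random sign vectors, a given pair violates the condition with probability at most $2e^{-D/8t^2}$. We may therefore take $D=\lceil16t^2\ln n\rceil$.

For the second assertion we use the vectors of Kautz and Singleton (1964). Let $k=\lceil1/\gamma\rceil$, and choose a prime $2tk<p\le4tk$. Take the indicator vectors of the graphs of $n\le p^k$ distinct polynomials of degree less than $k$ over $\mathbb F_p$. Their squared norms are $p$, their inner products are less than $k$, and $D=p^2=O(t^2)$. ■

### 3.2. Higher-Order Interactions

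With higher-order neurons the dimension of the syndrome need not grow with $n$. The first construction below uses the checksum of Varshamov and Tenengolts (1965), taken over the integers. The second uses Peterson's (1960) determinant test for the number of errors.

THEOREM 3.3. *We have $R_3(n,1)\le\frac32\log n+O(1)$. For fixed $t$,*

$$R^0_{2t+1}(n,t)\le\tfrac12(2t+1)^2\log n+O(1).$$

*Proof.* For the first assertion take the scalars $a_j=j$ and

$$h_i(\mathbf v)=v_i\big[(s(\mathbf v)-2iv_i)^2-1\big].$$

Within distance one of a memory, the even integer $s(\mathbf v)-2iv_i$ vanishes exactly when neuron $i$ is in error. So precisely the erroneous neuron changes sign. Chebyshev's inequality gives $\Omega(2^nn^{-3/2})$ memories.

For the second take $\mathbf a_j=(1,j,\dots,j^{2t})$. Coordinate $s_l$ of the syndrome has standard deviation at most $n^{l+1/2}$ for $0\le l\le2t$. Since these exponents sum to $(2t+1)^2/2$, there are enough memories. Put

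$$\Delta_k=\det(s_{l+l'})_{0\le l,l'<k},\qquad E=\sum_{k=1}^{t+1}A^k\Delta_k^2,$$

where $A>1$ exceeds the maximum of $\sum_{k\le t+1}\Delta_k^2$ on $\mathbb B^n$.

At a memory $E=0$. At distance $w$ from a memory, $1\le w\le t+1$, each of these matrices is $VGV^T$, where $V$ is a Vandermonde matrix with $w$ columns and $G$ is diagonal with entries $\pm2$. Hence $\Delta_w$ is a nonzero integer and $\Delta_k=0$ for $k>w$, so $A^w\le E<A^{w+1}$. Thus $E$ increases strictly with the distance, up to distance $t+1$.

It follows that every memory is $t$-attractive for $h_i=E|_{v_i=-1}-E|_{v_i=1}$. This network is zero-diagonal and has degree at most $2t+1$. ■

By (2), the order $\log n$ in this theorem is optimal.

## 4. MINIMAL REDUNDANCY

We now show that every linear network with small redundancy gives rise to a low-dimensional system of vectors like those of Section 3.1. Both lower bounds will follow from the geometry of that system.

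### 4.1. Probability Estimates

The first estimate is the standard level-$k$ inequality (see O'Donnell, 2014).

LEMMA 4.1. *Let $\nu$ be a probability measure on $\mathbb B^n$ with all atoms at most $2^{H-n}$, where $H\ge1$. Then*

$$\sum_{|S|=k}\Big(\mathbf E_\nu\prod_{i\in S}u_i\Big)^2\le4H^k.$$

*Proof.* Let $p$ be the homogeneous polynomial of degree $k$ whose coefficients are these expectations. With norms taken under the uniform measure, the hypercontractive inequality gives

$$\|p\|_2^2=\mathbf E_\nu p\le2\|p\|_{H+1}\le2H^{k/2}\|p\|_2.\qquad■$$

The second is a case of the small ball inequality of Rudelson and Vershynin (2013).

LEMMA 4.2. *There is an absolute $c>0$ such that, for every orthogonal projection $\Pi$ of rank $k$ in $\mathbb R^n$ and every $\mathbf y$,*

$$\mathbf P\{\|\Pi\mathbf u-\mathbf y\|<\tfrac12\sqrt k\}\le2e^{-ck}.$$

For a finite family of vectors $\mathbf a_j$ in a Euclidean space, define its *concentration* by

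$$\rho=\sup_{\mathbf y}\mathbf P\Big\{\Big\|\sum_ju_j\mathbf a_j-\mathbf y\Big\|\le1\Big\}.$$

Deleting vectors, or projecting them all orthogonally, cannot decrease $\rho$. Call a sequence *$\eta$-independent* if each term is at distance at least $\eta$ from the span of its predecessors. The next estimate follows the method of Halász (1977).

LEMMA 4.3. *Let $0<\eta\le1$. If the family contains $N$ disjoint $\eta$-independent sequences of length $k$, then $\rho\le2\big(C/(\eta\sqrt N)\big)^k$, with $C$ absolute.*

*Proof.* Let $\xi$ be a standard Gaussian vector. The indicator of the unit ball is at most $2e^{-\|\mathbf x\|^2/2}=2\mathbf E e^{\mathrm i\xi\cdot\mathbf x}$. If $J_1,\dots,J_N$ index the sequences, Hölder's inequality gives

$$\rho\le2\,\mathbf E\prod_j|\cos(\xi\cdot\mathbf a_j)|\le2\prod_{l=1}^N\Big(\mathbf E\prod_{j\in J_l}|\cos(\xi\cdot\mathbf a_j)|^N\Big)^{1/N}.$$

Given its predecessors in the sequence, $\xi\cdot\mathbf a_j$ is Gaussian with standard deviation at least $\eta$. Its conditional density modulo $\pi$ is therefore $O(1/\eta)$. Since $\int_0^\pi|\cos x|^Ndx=O(N^{-1/2})$, successive conditioning proves the bound. ■

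### 4.2. Recovering a Syndrome from the Weights

THEOREM 4.4. *Suppose that a linear network has $2^{n-R}$ states that are $t$-attractive, and that*

$$Q:=R+t+\log n\le n^{1/30}.$$

*Let $\lambda=2t-1$; if the network is zero-diagonal, we may instead take $\lambda=2t$. Then there are*

$$m\ge\frac n{2Q^4},\qquad D\le\frac{4(R+4)}{\log n},$$

*and vectors $\mathbf a_1,\dots,\mathbf a_m,\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^D$ with $\|\mathbf b_i\|\le2Q^2$, such that the $\mathbf a_j$ have concentration at least $2^{-R-3}$ and*

$$\mathbf b_i\cdot\mathbf a_i\ge1+\lambda|\mathbf b_i\cdot\mathbf a_j|\qquad(i\ne j).\tag{3}$$

*Proof.* We may assume that the weights and thresholds are integers of magnitude at most $(n+1)!$ (Muroga, Toda, and Takasu, 1961). Indeed, perturb $\theta_i$ so that $h_i$ never vanishes, write the sign conditions as linear inequalities with margin one, and apply Cramer's rule at a vertex of the resulting polyhedron. In the zero-diagonal case, omit the variable $u_i$ throughout.

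Write $h_i(\mathbf u)=w_{ii}u_i+g_i(\mathbf u)$, and let $F$ be the given set of $2^{n-R}$ attractive states.

*Step 1: a positive slack.* Put $K=\lceil8Q\rceil$. Let $T_i$ consist of $K$ indices $j\ne i$ with the largest $|w_{ij}|$, and let $\tau_i=\min_{j\in T_i}|w_{ij}|$.

For uniform $\mathbf u$, the number of $j\in T_i$ with $w_{ij}u_iu_j\ge\tau_i$ stochastically dominates a binomial $(K,\frac12)$ variable. It is less than $t\le K/8$ with probability at most $e^{-9K/32}\le2^{-Q}$. Since $n2^{-Q}\le2^{-R-1}$, there is $F_1\subseteq F$ with $|F_1|\ge|F|/2$ on which every $i$ has at least $t$ such indices.

Let $\mathbf u\in F_1$. Placing errors at $t$ of these indices, or at $t-1$ of them and at $i$, gives

$$u_ig_i(\mathbf u)+w_{ii}>2t\tau_i,\qquad u_ig_i(\mathbf u)-w_{ii}>2(t-1)\tau_i.$$

Average these inequalities, or use the first alone in the zero-diagonal case. It follows that

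$$Z_i(\mathbf u)=u_ig_i(\mathbf u)-\lambda\tau_i$$

is a positive integer on $F_1$.

*Step 2: removing outliers.* We use a potential argument in the spirit of Dunagan and Vempala (2004). Start with $G=F_1$, and let $S_i=\sum_{\mathbf u\in G}Z_i(\mathbf u)$. Whenever some $\mathbf u\in G$ and some $i$ satisfy $Z_i(\mathbf u)>n^3S_i/|F_1|$, delete $\mathbf u$ and recompute the sums.

Such a deletion multiplies $S_i$ by at most $\exp(-n^3/|F_1|)$ and increases no other sum. While $G$ is nonempty, $1\le S_i\le\exp(O(n\log n))$. The process therefore stops after $O(n^2\log n)|F_1|/n^3=o(|F_1|)$ deletions, leaving $|G|\ge2^{n-R-2}$.

From now on $\mathbf E$ denotes the average over $G$. Put $\gamma_i=\mathbf EZ_i$, so that $0<Z_i\le n^3\gamma_i$ on $G$. Define the affine functions

$$f_i(\mathbf u)=\frac{(\lambda\tau_i+\gamma_i)u_i-g_i(\mathbf u)}{\gamma_i}.$$

Since $u_if_i=1-Z_i/\gamma_i$, we have

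$$\mathbf E[u_if_i]=0,\qquad\mathbf E|f_i|\le2,\qquad|f_i|\le n^3\ \text{ on }G.\tag{4}$$

The vector $\beta_i=(\beta_{ij})_j$ of linear coefficients of $f_i$ satisfies

$$\beta_{ii}\ge1+\lambda|\beta_{ij}|\qquad(j\notin T_i\cup\{i\}).\tag{5}$$

*Step 3: a few rows approximate all the others.* Put $K_0=\lceil C_0Q\rceil$, where $C_0$ is a large absolute constant, and $\Lambda=9\sqrt{K_0}$. Choose $I\subseteq[n]$ to maximize

$$\Lambda^{-|I|}\operatorname{vol}(\beta_k:k\in I).$$

Here the volume is that of the parallelepiped spanned by the vectors, and equals 1 for the empty set. The chosen vectors are independent. Write

$$\beta_i=\sum_{k\in I}c_{ik}\beta_k+\delta_i,\tag{6}$$

with $\delta_i$ orthogonal to their span. Maximality under adding an index gives $\|\delta_i\|\le\Lambda$. Maximality under exchanging an index gives $|c_{ik}|\le1$. Maximality under deleting an index shows that each chosen vector is at distance at least $\Lambda$ from the span of the others.

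We claim that $|I|<K_0$. Otherwise take $I_0\subseteq I$ of size $K_0$, and let $\Pi$ project onto the span of the $\beta_k$, $k\in I_0$. The dual basis $\beta_k^*$ of this span satisfies $\|\beta_k^*\|\le1/\Lambda$, and

$$\Pi\mathbf u=\mathbf y+\sum_{k\in I_0}f_k(\mathbf u)\beta_k^*$$

for a fixed $\mathbf y$. By (4), $\sum_{k\in I_0}|f_k|\le4K_0$ on at least half of $G$. There $\|\Pi\mathbf u-\mathbf y\|\le\frac49\sqrt{K_0}$. Lemma 4.2 then gives $2^{-R-3}\le2e^{-cK_0}$, which is false for large $C_0$.

*Step 4: the approximation preserves most of the diagonal.* By (6),

$$f_i=\sum_{k\in I}c_{ik}f_k+\delta_i\cdot\mathbf u+\kappa_i\tag{7}$$

for constants $\kappa_i$. Lemma 4.1 gives

$$\sum_i(\mathbf Eu_i)^2=O(Q),\qquad\sum_{i\ne j}(\mathbf E[u_iu_j])^2=O(Q^2),\qquad\sum_i(\mathbf E[u_if_k])^2=O(Q).\tag{8}$$

For the last estimate write $f_k=(1+f_k^+)-(1+f_k^-)$. Each term lies between 1 and $1+n^3$ on $G$ and has mean at most 3. The lemma applies, with $H=O(Q)$, to the two probability measures on $G$ proportional to these terms.

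Averaging (7) shows that $|\kappa_i|=O(Q)$. Multiplying (7) by $u_i$ and averaging gives, by (4),

$$-\delta_{ii}=\sum_{k\in I}c_{ik}\mathbf E[u_if_k]+\sum_{j\ne i}\delta_{ij}\mathbf E[u_iu_j]+\kappa_i\mathbf Eu_i.$$

Take absolute values and sum over $i$. By (8) and the Cauchy–Schwarz inequality, each of the three terms contributes $O(Q^{3/2}\sqrt n)=o(n)$. Hence $|\delta_{ii}|\le1/4$ for at least $n/2$ indices.

*Step 5: discarding exceptional pairs.* On these indices draw an arc from $i$ to $j\ne i$ if $j\in T_i$ or $|\delta_{ij}|>1/(4\lambda)$. Every out-degree is at most $K+16\lambda^2\Lambda^2=O(Q^3)$. The underlying graph has average degree $O(Q^3)$, so it has an independent set $J$ with $|J|\ge n/Q^4$. Put

$$\mathbf a_j=\frac{(\beta_{kj})_{k\in I}}{4K_0},\qquad\mathbf b_i=8K_0(c_{ik})_{k\in I}.$$

Then $\|\mathbf b_i\|\le8K_0^{3/2}\le Q^2$ and $\mathbf b_i\cdot\mathbf a_j=2(\beta_{ij}-\delta_{ij})$. Thus (5) implies (3) for distinct $i,j\in J$.

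The sum $\sum_{j\le n}u_j\mathbf a_j$ differs from a fixed vector by $(f_k(\mathbf u))_{k\in I}/(4K_0)$. This difference has norm at most one on at least half of $G$. The full family, and hence its subfamily indexed by $J$, has concentration at least $2^{-R-3}$.

*Step 6: reducing the dimension.* Put

$$k=\Big\lfloor\frac{4(R+4)}{\log n}\Big\rfloor+1,\qquad N=\Big\lfloor\frac{|J|}{2k}\Big\rfloor,\qquad\eta=\frac1{4\lambda Q^2}.$$

Since $k\le Q$ and $\lambda\le2Q$, we have $\eta\sqrt N\ge\sqrt n/(16Q^{11/2})\ge n^{0.3}$. If the family $(\mathbf a_j)_{j\in J}$ contained $N$ disjoint $\eta$-independent sequences of length $k$, Lemma 4.3 would bound its concentration by $2n^{-k/4}<2^{-R-3}$, a contradiction.

Remove such sequences until none remains. At least $|J|/2$ vectors survive. A maximal $\eta$-independent sequence among them spans a space of dimension $D<k$, and every survivor is within $\eta$ of this space.

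Project the surviving $\mathbf a_j$ and $\mathbf b_j$ onto it. Each inner product changes by at most $Q^2\eta=1/(4\lambda)$, so (3) holds with $1/2$ in place of 1. The concentration has not decreased. Doubling the $\mathbf b_j$ completes the proof. ■

### 4.3. Several Errors, or a Zero Diagonal

When $\lambda\ge2$, condition (3) forces the dimension to grow. The rank calculation below is that of Alon (2009).

THEOREM 4.5. *There is an absolute $c>0$ such that, for $1\le t\le n^{1/70}$,*

$$R_1^0(n,t)\ge c\,\frac{t^2\log^2n}{\log(2t)}.$$

*The same bound holds for $R_1(n,t)$ when $2\le t\le n^{1/70}$.*

*Proof.* Take an optimal network, with redundancy $R$. If $Q>n^{1/30}$, then $R\ge t^2\log^2n$ and we are done. Otherwise apply Theorem 4.4 with $\lambda=2t$ or $\lambda=2t-1$, respectively. In both cases $\lambda\ge2$.

The matrix with entries $(\mathbf b_i\cdot\mathbf a_j)/(\mathbf b_i\cdot\mathbf a_i)$ has rank at most $D$, unit diagonal, and other entries of magnitude at most $1/\lambda$. Let $k=\lfloor\log m/(2\log\lambda)\rfloor$. Since $m\ge n^{13/15}/2$, we have $k\ge10$ and $k=\Omega(\log n/\log\lambda)$.

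Take a principal submatrix of order $N=\lambda^{2k}$ and raise each entry to the power $k$. The result has trace $N$ and squared Frobenius norm at most $2N$, so its rank is at least $N/2$. Its rows are evaluations of polynomials of degree $k$ in $D$ variables. Therefore

$$\tfrac12\lambda^{2k}\le\binom{D+k}{k}\le\Big(\frac{e(D+k)}k\Big)^k.$$

It follows that $D/k\ge0.9\lambda^2/e-1\ge\lambda^2/13$. Now use $R\ge\frac14D\log n-4$ and $t\le\lambda\le2t$. ■

*Remark.* Together with Theorem 3.2, this gives $R_1^0(n,t)=\Theta(\log^2n)$ for fixed $t\ge1$ and $R_1(n,t)=\Theta(\log^2n)$ for fixed $t\ge2$. Both quantities are $\Theta(t^2\log n)$ for $n^\gamma\le t\le n^{1/70}$, with $\gamma>0$ fixed.

### 4.4. One Error

When $\lambda=1$, condition (3) allows bounded dimension, but it places the $\mathbf a_j$ in convex position. We combine two known results to exploit this.

The first is the optimal inverse Littlewood–Offord theorem of Nguyen and Vu (2011), which holds in any torsion-free abelian group. We state it for $\mathbb Z^D$, writing their proper symmetric progression as the image of a box.

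LEMMA 4.6. *Fix $C>0$ and $0<\varepsilon<1$. Suppose that $\mathbf g_1,\dots,\mathbf g_M\in\mathbb Z^D$, with repetitions allowed, satisfy*

$$p:=\max_{\mathbf y}\mathbf P\Big\{\sum u_j\mathbf g_j=\mathbf y\Big\}\ge M^{-C}.$$

*Then there are $r=O(1)$, a linear map $\phi:\mathbb R^r\to\mathbb R^D$, and a box $B=\prod_{l\le r}[-N_l,N_l]$ with positive integers $N_l$, such that*

$$\operatorname{vol}B=O(p^{-1}M^{-r/2})$$

*and $\mathbf g_j\in\phi(B\cap\mathbb Z^r)$ for all but at most $\varepsilon M$ indices $j$.*

The second is due to Andrews (1963).

LEMMA 4.7. *For $q\ge2$, a $q$-dimensional convex polytope with $N$ vertices, all in $\mathbb Z^q$, has volume at least $c_qN^{(q+1)/(q-1)}$, where $c_q>0$ depends only on $q$.*

PROPOSITION 4.8. *Fix $D$, and let $1\le L\le m^{1/4}$. Suppose that $\mathbf a_j,\mathbf b_j\in\mathbb R^D$, $j\in[m]$, satisfy $\|\mathbf b_i\|\le L$ and $\mathbf b_i\cdot(\mathbf a_i-\mathbf a_j)\ge1$ for $i\ne j$. Then, as $m\to\infty$, the concentration of the $\mathbf a_j$ satisfies*

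$$\rho=O\big((L\log m)^Dm^{-7/2}\big).$$

*Proof.* We may assume $\rho\ge m^{-4}$. We first lift the vectors to a convex body of small volume, and then round them to lattice points in convex position.

Let $\mathbf g_j$ be a nearest integer vector to $\sqrt m\,\mathbf a_j$. Append $m$ copies of each standard basis vector $\mathbf e_1,\dots,\mathbf e_D$, obtaining $M=(D+1)m$ vectors. By Hoeffding's inequality, the rounding errors and the appended vectors together contribute at most $\sqrt m\log m$ to each coordinate of the signed sum, except with probability $o(m^{-4})$. So the sum lies in a fixed cube of side $O(\sqrt m\log m)$ with probability at least $\rho/2$. Hence

$$p=\Omega\big(\rho(\sqrt m\log m)^{-D}\big).$$

Apply Lemma 4.6 with $\varepsilon M=m/2$. The set $\phi(B\cap\mathbb Z^r)$ contains every $\mathbf e_k$. It also contains $\mathbf g_j$ for $j$ in a set $J\subseteq[m]$ with $|J|\ge m/2$.

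Choose preimages of the $\mathbf e_k$ in $B\cap\mathbb Z^r$, and let $H$ be their $D$-dimensional span. Choose a basis of $\mathbb Z^r$ whose last $D$ vectors form a basis of $H\cap\mathbb Z^r$. Let $\pi$ record the first $s=r-D$ coordinates in this basis. The inverse of $\phi|_H$ has an integer matrix, so $|\det\phi|_H|\le1$. The block triangular map

$$T(\mathbf z)=\big(\pi(\mathbf z),\,\phi(\mathbf z)/\sqrt m\big)\in\mathbb R^s\times\mathbb R^D$$

is therefore invertible, with $|\det T|\le m^{-D/2}$. Consequently

$$m^{r/2}\operatorname{vol}(TB)=O\big(\rho^{-1}(\log m)^D\big).\tag{9}$$

For each $j\in J$, the body $TB$ contains a point $(\mathbf x_j,\mathbf g_j/\sqrt m)$ with $\mathbf x_j\in\mathbb Z^s$. It also contains the points $(0,\pm\mathbf e_k/\sqrt m)$.

Enclose the parallelepiped $TB$ in a centered ellipsoid of comparable volume. Completing the square, and choosing suitable orthonormal coordinates in $\mathbb R^D$, write this ellipsoid as

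$$\Phi(\mathbf x)+\sum_{k=1}^D\frac{(\mathbf y-A\mathbf x)_k^2}{\ell_k^2}\le1,$$

where $\Phi$ is a positive definite quadratic form, $A$ is linear, and $\ell_k>0$. Its section at $\mathbf x=0$ contains the ball of radius $(Dm)^{-1/2}$. Thus

$$\ell_k\sqrt m\ge D^{-1/2}\qquad(k\in[D]).\tag{10}$$

Put $U=\{\Phi\le1\}$, with $\operatorname{vol}U=1$ if $s=0$. Then (9) becomes

$$m^{s/2}\operatorname{vol}U\prod_{k=1}^D(\ell_k\sqrt m)=O\big(\rho^{-1}(\log m)^D\big).\tag{11}$$

Let $\eta=1/(4L\sqrt D)$. In the new coordinates, round each entry of $(\mathbf g_j/\sqrt m-A\mathbf x_j)/\eta$ toward zero, and call the resulting integer vector $\zeta_j$. Then

$$\|\mathbf a_j-A\mathbf x_j-\eta\zeta_j\|\le\sqrt D(\eta+m^{-1/2})<\frac1{2L}.$$

For distinct $i,j\in J$, the linear functional $(\mathbf x,\zeta)\mapsto\mathbf b_i\cdot(A\mathbf x+\eta\zeta)$ is therefore strictly larger at $(\mathbf x_i,\zeta_i)$ than at $(\mathbf x_j,\zeta_j)$. These lattice points are thus distinct vertices of their convex hull.

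If $\ell_k<\eta$, the $k$th entry of every $\zeta_j$ is zero. Delete these coordinates, and let $q$ be the remaining total dimension. Since there are more than two vertices, $2\le q\le r$. The points lie in

$$W=U\times\prod_{k:\,\ell_k\ge\eta}[-\ell_k/\eta,\ell_k/\eta].$$

By (10), omitting the deleted factors from (11) costs only a constant. Hence

$$m^{q/2}\operatorname{vol}W=O\big(\rho^{-1}(L\log m)^D\big).\tag{12}$$

The lattice points of $W$ affinely span $\mathbb R^q$. Indeed, $U\supseteq\pi(B)$, the box $B$ contains the origin and a basis of $\mathbb Z^r$, and each retained interval contains $[-1,1]$. If our polytope is not full-dimensional, repeatedly add a lattice point of $W$ outside its affine hull. This preserves all earlier vertices. Lemma 4.7 now gives $\operatorname{vol}W=\Omega(m^{(q+1)/(q-1)})$. Finally,

$$\frac q2+\frac{q+1}{q-1}=\frac72+\frac{(q-3)^2}{2(q-1)}\ge\frac72,\tag{13}$$

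and (12) proves the proposition. ■

THEOREM 4.9. *There is an absolute constant $C$ such that*

$$\tfrac72\log n-C\log\log n\le R_1(n,1)\le\tfrac72\log n+C.$$

*The same bounds hold if the weights are required to be symmetric.*

*Proof.* The upper bound is Theorem 3.1. An optimal network therefore has $R+4\le4\log n$ and $Q=O(\log n)$. Theorem 4.4, with $\lambda=1$, supplies $m=\Omega(n/\log^4n)$ vectors in dimension $D\le16$. By (3), they satisfy the hypotheses of Proposition 4.8 with $L=2Q^2$. Thus

$$2^{-R-3}\le\rho\le(\log n)^{O(1)}n^{-7/2}.\qquad■$$

## 5. CONCLUDING OBSERVATIONS

1. Equation (13) explains the exponent. Each dimension of the syndrome costs a factor $\sqrt n$, while additional dimensions make it easier to place $n$ lattice points in convex position. The total cost is least in dimension three. For distinct scalar summands, the corresponding concentration exponent is $3/2$ (Sárközy and Szemerédi, 1965). This is the exponent achieved by the cubic network of Theorem 3.3.

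2. For designed memories, zero and nonzero diagonals do not give the same order of storage. With one error, forbidding self-connections in a linear network divides the maximal number of memories by $n^{\Theta(\log n)}$. This does not conflict with the remark of Venkatesh and Baldi, which concerns random memories.

3. The lower bounds concern one-step recall. They make no assertion about networks that reach a memory after several steps, possibly creating new errors on the way.

4. We have not determined whether the $\log\log n$ term in Theorem 4.9 can be removed, or the least degree that permits redundancy $O(\log n)$ for a given $t\ge2$. Theorems 3.3 and 4.5 place that degree between $2$ and $2t+1$.
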